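# On the exceptional parameters in Ekeland's variational principle for Pareto minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sets of parameters $t=\varepsilon/\lambda$ at which Ekeland's variational principle can fail for a mapping on a complete metric space that is quasibounded from below and $(k_0,K)$-lower semicontinuous from above. With weak $\tau$-functions, these are exactly the subsets of $(0,\infty)\setminus\{1\}$. With $\tau$-functions and closed cones, they are exactly the subsets of $(0,1)$. For one objective on Euclidean $R^n$ an obstruction of Sard type appears, and we characterize the possible sets in every dimension. In particular, let $f$ be any proper function bounded from below on $R^n$, $n\le 3$. If the principle holds for $f$ at a dense set of parameters, then it holds at almost every parameter. This is false for every $n\ge4$.

*Keywords:* Ekeland's variational principle; Weak $\tau$-functions; $(k_0,K)$-lower semicontinuity from above; Exceptional parameters; Sard's theorem

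## 1. Introduction

Ekeland's variational principle [4] (the EVP, for short) contains a free parameter. Let $f$ be lower semicontinuous and bounded from below on a complete metric space. For every $t>0$ and $x_0\in\mathrm{dom}f$, there is a point $\bar x$ with $f(\bar x)+td(x_0,\bar x)\le f(x_0)$ which is the strict minimizer of $f+td(\bar x,\cdot)$. In applications one chooses $t=\varepsilon/\lambda$ to balance the size of the perturbation against the distance from $x_0$.

Many extensions replace lower semicontinuity by a condition on decreasing sequences only, see Göpfert et al. [6] and Chen et al. [3]. Khanh and Quy [8] combined such a condition, $(k_0,K)$-lower semicontinuity from above, with weak $\tau$-functions. Their Theorem 3.3 asserts the EVP for Pareto minima under this condition for all $\varepsilon$ and $\lambda$. However, its proof rescales the perturbation, and the condition is not invariant under rescaling. The argument therefore covers $t=1$. (Our numbering and comments refer to the preprint [8].)

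The later general principles of Qiu [11] and Hamel and Zălinescu [7] impose their closedness conditions on the order that occurs in the conclusion, so they treat one parameter at a time. Liu and Ng [10] allow a small loss in the constant, and Sullivan [13] showed that the EVP for all continuous functions forces completeness. We know of no earlier description of the parameters at which the EVP can fail for a fixed mapping.

In this paper we give such a description, which shows exactly how far the result of [8] extends beyond $t=1$. For mappings on complete metric spaces that are quasibounded from below and $(k_0,K)$-lower semicontinuous from above, the possible sets of exceptional parameters are as follows.

- For general weak $\tau$-functions, they are the subsets of $(0,\infty)\setminus\{1\}$.
- For $\tau$-functions and closed cones, they are the subsets of $(0,1)$. All of these occur with two objectives on the real line and the usual distance.
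- For one objective and the Euclidean distance on $R^n$, they are the sets $B\subseteq(0,1)$ such that $B\setminus\mathrm{int}B$ belongs to an explicit $\sigma$-ideal $\mathcal N_{n-1}$. This ideal consists of null sets when $n\le3$, and of all sets when $n\ge4$.

The restriction on $B\setminus\mathrm{int}B$ in the last assertion needs no semicontinuity at all.

The remainder of this section fixes the notions and establishes the range in which the EVP always holds. Section 2 contains the Sard-type estimate. The three characterizations are proved in Section 3. In Section 4 we derive almost-everywhere versions of the EVP for scalar functions.

Let $(X,d)$ be a metric space, $Y$ a topological vector space ordered by a convex cone $K\ni0$, and $k_0\in K\setminus(-\mathrm{cl}K)$. A mapping $F:X\to2^Y$ is *quasibounded from below* if $F(X)\subseteq M+K$ for a bounded set $M$. A single-valued $f$ is identified with the mapping equal to $\{f(x)\}$ on $\mathrm{dom}f$ and empty elsewhere, and its graph is identified with $\mathrm{dom}f$. For scalar functions, $K=R_+$ and $k_0=1$.

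**Definition 1.1** (see [8]). A function $p:X\times X\to R_+$ is a *weak $\tau$-function* if

($\tau1$) $p(x,z)\le p(x,y)+p(y,z)$ for all $x,y,z$;

($\tau3$) $\sup_{l>m}p(x_m,x_l)\to0$ and $p(x_m,x_m')\to0$ imply $d(x_m,x_m')\to0$;

($\tau4$) $p(x,y)=p(x,z)=0$ implies $y=z$.

It is a *$\tau$-function* (Lin and Du [9]) if, in addition,

($\tau2$) each $p(x,\cdot)$ is lower semicontinuous.

For $t>0$ and $z=(x,y)$, $z'=(x',y')$ in $\mathrm{gr}F$, put
$$z'\le_t z\iff y'+tp(x,x')k_0\le_K y,\qquad S_t(z)=\{z'\in\mathrm{gr}F:z'\le_tz\}.$$
This relation is transitive, and $S_t(z)$ is called the *sector* of $z$. The mapping $F$ is *$(tk_0,K)$-lower semicontinuous from above* ($(tk_0,K)$-lsca) if every $\le_t$-decreasing sequence $(x_m,y_m)$ with $x_m\to\bar x$ has a $\le_t$-lower bound of the form $(\bar x,\bar y)\in\mathrm{gr}F$.

**Definition 1.2.** A point $z=(x,y)\in\mathrm{gr}F$ is a *$t$-Ekeland point* if $S_t(z)\subseteq\{x\}\times Y$. The EVP *holds at $t$* if every nonempty sector $S_t(z_0)$ contains a $t$-Ekeland point. The *exceptional set* $E(F)$ consists of the $t>0$ at which the EVP does not hold.

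For $t=\varepsilon/\lambda$, the $t$-Ekeland points in $S_t(z_0)$ are precisely the points satisfying conclusions (i) and (ii) of [8, Theorem 3.3]. In all our examples $p$ is a metric, so no sector is empty.

The following lemma uses the arguments of [8, Theorem 3.1 and Proposition 2.3(ii)]. We include the proof to make the dependence on $t$ explicit.

**Lemma 1.1.** *Let $X$ be complete, $p$ a weak $\tau$-function, and $F$ quasibounded from below and $(k_0,K)$-lsca. Then $1\notin E(F)$. If $p$ satisfies ($\tau2$) and $K$ is closed, then $E(F)\subseteq(0,1)$.*

**Proof.** We first show that the EVP holds at $t$ whenever $F$ is $(tk_0,K)$-lsca. Let $S_t(z_0)\ne\emptyset$. We may assume that all its points have nonempty sectors.

There is $C$ such that $y\in F(X)$ and $y+sk_0\le_Ky_0$ imply $s\le C$. Otherwise, dividing by $s$ and using quasiboundedness would give $k_0\in-\mathrm{cl}K$. Hence every $\le_t$-decreasing chain starting at $z_0$ has total $p$-length at most $C/t$.

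Put $r(z)=\sup\{p(x,x'):z'\in S_t(z)\}$, and choose $z_{m+1}\in S_t(z_m)$ with $p(x_m,x_{m+1})\ge r(z_m)/2$. Then $r(z_m)\to0$. By ($\tau3$), $d(x_m,x_{l(m)})\to0$ for every choice of $l(m)>m$. Thus $(x_m)$ is Cauchy and converges to some $\bar x$. Let $\bar z=(\bar x,\bar y)$ be a lower bound of $(z_m)$. If $(x,y)\in S_t(\bar z)$, then $p(x_m,x)\le r(z_m)\to0$, so $x=\bar x$ by ($\tau3$). Hence $\bar z$ is a $t$-Ekeland point in $S_t(z_0)$.

Now assume ($\tau2$), let $K$ be closed, and let $t>1$. A $\le_t$-decreasing sequence with $x_m\to\bar x$ is also $\le_1$-decreasing. So some $\bar y\in F(\bar x)$ satisfies $\bar y\le_Ky_l$ for all $l$, and therefore $\bar y+tp(x_m,x_l)k_0\le_Ky_m$ for $l>m$. Letting $l\to\infty$ shows that $F$ is $(tk_0,K)$-lsca. $\square$

## 2. Tight Parameters and a Sard-Type Estimate

We write $|\cdot|$ for the Euclidean norm and $\mathcal H^s$ for the $s$-dimensional Hausdorff measure, and put $R^0=\{0\}$.

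**Definition 2.1.** Let $q\ge0$ be an integer. A set $T\subseteq R$ is *$q$-thin* if there is a bounded mapping $c:T\to R^q$ such that
$$|t-t'|\le|c(t)-c(t')|^2\qquad(t,t'\in T).\tag{2.1}$$
The family of countable unions of $q$-thin sets is denoted by $\mathcal N_q$.

A constant factor in (2.1) can be absorbed into $c$. Hence subsets and affine images of $q$-thin sets are $q$-thin. Clearly $\mathcal N_q\subseteq\mathcal N_{q+1}$, and $\mathcal N_0$ consists of the countable sets.

Condition (2.1) is the one satisfied, up to a constant, by critical values and critical points of a function with Lipschitz gradient. The next proposition is accordingly a form of Sard's theorem; for $q=2$ compare Bates [1]. We give a direct proof.

**Proposition 2.1.** *If $q\ge1$ and $T\in\mathcal N_q$, then $\mathcal H^{q/2}(T)=0$.*

**Proof.** We may assume that $T$ is $q$-thin. The inverse $\theta$ of $c$ is defined on the bounded set $A=c(T)$ and satisfies $|\theta(w)-\theta(w')|\le|w-w'|^2$.

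Fix an integer $N\ge2$. Consider the half-open grid cubes of side $N^{-j}$ that meet $A$, and let $V_j$ be their total volume. The sequence $(V_j)$ is nonincreasing, and $V_0$ does not depend on $N$. Call such a cube *full* if all its $N^q$ subcubes of side $N^{-j-1}$ meet $A$. The cubes that are not full have total volume at most $N^q(V_j-V_{j+1})$.

For each cube $Q$ we have $\mathrm{diam}\,\theta(A\cap Q)\le qN^{-2j}$. If $Q$ is full, any two points of $A\cap Q$ are joined by a chain in $A$ with at most $N$ steps, each between equal or touching subcubes. Each step has length at most $2\sqrt qN^{-j-1}$, so $\mathrm{diam}\,\theta(A\cap Q)\le(4q/N)N^{-2j}$. Consequently,
$$\sum_Q(\mathrm{diam}\,\theta(A\cap Q))^{q/2}\le(4q/N)^{q/2}V_0+q^{q/2}N^q(V_j-V_{j+1}).$$
Let $j\to\infty$ and then $N\to\infty$. $\square$

The following digit construction, in the manner of Whitney [14], shows how large these sets can be.

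**Example 2.1.** Let $q\ge1$ and $0<\rho<1/2$. List the points of $\{0,1\}^q$ as $v_0,\dots,v_{2^q-1}$. Let $T$ be the set of numbers $t=\sum_{i\ge1}a_i\rho^{2i}$ with $a_i\in\{0,\dots,2^q-1\}$. Fix one expansion of each $t$ and put $c(t)=\sum_{i\ge1}v_{a_i}\rho^i$. If the expansions of $t$ and $t'$ first differ at place $i$, then
$$|t-t'|\le\frac{2^q-1}{1-\rho^2}\rho^{2i},\qquad|c(t)-c(t')|\ge\frac{1-2\rho}{1-\rho}\rho^i.$$
So $T$ is $q$-thin.

For $q=1,2$, the set $T$ is a self-similar Cantor set of dimension $q\log2/(2\log(1/\rho))$. Taking a countable union of affine copies with $\rho\uparrow1/2$, we obtain a subset of $(0,1)$ in $\mathcal N_q$ of Hausdorff dimension $q/2$. For $q=3$ and $\rho=8^{-1/2}$ we have $T=[0,1]$. Hence $\mathcal N_q$ contains every subset of $R$ when $q\ge3$.

In the rest of this section, $f:R^n\to R\cup\{+\infty\}$ is proper and bounded from below, and $p$ is the Euclidean distance. No semicontinuity or measurability is assumed.

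**Definition 2.2.** The *relaxed EVP* holds at $t$ if, for all $x_0\in\mathrm{dom}f$ and $\eta>0$, some $t$-Ekeland point $\bar x$ satisfies $f(\bar x)+t|\bar x-x_0|\le f(x_0)+\eta$.

**Definition 2.3.** A number $t>0$ is a *tight parameter* of $f$ if there are $x_0\in\mathrm{dom}f$, a unit vector $u$ and numbers $0<\ell_1<\ell_2$ such that
$$f(x)\ge f(x_0)-t|x-x_0|\qquad(x\in R^n),\tag{2.2}$$
with equality at $x_0+\ell_1u$ and at $x_0+\ell_2u$.

**Proposition 2.2.**

(i) *If the EVP holds at parameters $s<t$ arbitrarily close to $t$, then the relaxed EVP holds at $t$.*

(ii) *If the relaxed EVP holds at $t$ and $t\in E(f)$, then $t$ is tight.*

**Proof.** (i) Let $s<t$ and let $\bar x\in S_s(x_0)$ be an $s$-Ekeland point. It is also a $t$-Ekeland point. Since $s|\bar x-x_0|\le f(x_0)-\inf f$,
$$f(\bar x)+t|\bar x-x_0|\le f(x_0)+\frac{t-s}{s}(f(x_0)-\inf f).\tag{2.3}$$
The last term tends to zero as $s\uparrow t$.

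(ii) Let $S_t(x_0)$ contain no $t$-Ekeland point. Suppose that $\eta=f(x_0)-f(x)-t|x-x_0|>0$ for some $x$. The relaxed EVP, applied to $x$ and $\eta$, would give a $t$-Ekeland point in $S_t(x_0)$. Thus (2.2) holds, with equality on $S_t(x_0)$.

Choose $x_1\in S_t(x_0)\setminus\{x_0\}$ and $x_2\in S_t(x_1)\setminus\{x_1\}$. Then
$$t|x_2-x_0|=f(x_0)-f(x_2)\ge t|x_1-x_0|+t|x_2-x_1|.$$
So $x_1$ lies on the open segment between $x_0$ and $x_2$, and $t$ is tight. $\square$

The next result is the key estimate. The comparison of two segments by exchanging their endpoints is familiar from the study of transport rays, see Evans and Gangbo [5] and Caffarelli et al. [2]. There the rays have a common slope, and one controls their directions. Here we control the difference of their slopes.

**Proposition 2.3.** *The set of tight parameters of $f$ belongs to $\mathcal N_{n-1}$.*

**Proof.** For each tight $t$, fix $x_0,u,\ell_1,\ell_2$ as in Definition 2.3. Choose an index $i$ with $u_i\ne0$. Choose $\ell\in(0,\ell_1)$ so that the $i$th coordinate $\xi$ of $c=x_0+\ell u$ is rational. Then choose rational numbers $\gamma,\delta>0$ with
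$$\delta<\ell,\qquad4\delta\le\ell_1-\ell\le\gamma,\qquad\gamma+4\delta\le\ell_2-\ell.$$

Divide the tight parameters into countably many classes so that, within a class, the data $i,\xi,\gamma,\delta$ are the same, the points $c$ lie in a set of diameter at most $\delta$, and the parameters lie in one interval $[2^j,2^{j+1})$. We show that each class is $(n-1)$-thin.

Let $t<t'$ belong to one class, and mark the data of $t'$ by primes. Put
$$a=c-\delta u,\quad a'=c'-\delta u',\quad\Delta=a'-a,\quad\alpha=\ell_1-\ell+\delta,\quad\beta=\ell_2'-\ell'+\delta.$$
Then
$$\alpha\ge4\delta,\qquad\beta-\alpha\ge4\delta,\qquad|\Delta|\le3\delta,\qquad t'\le2t.\tag{2.4}$$

Let $L=f(x_0)-t(\ell-\delta)$ and $L'=f(x_0')-t'(\ell'-\delta)$. By (2.2) and the triangle inequality,
$$f(x)\ge L-t|x-a|,\qquad f(x)\ge L'-t'|x-a'|\qquad(x\in R^n).$$
Moreover, $f(a+\alpha u)=L-t\alpha$ and $f(a'+\beta u')=L'-t'\beta$. Apply the first inequality at $a'+\beta u'$ and the second at $a+\alpha u$, and add. This gives
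$$t\alpha+t'\beta\le t|\beta u'+\Delta|+t'|\alpha u-\Delta|.$$
The inequality $|v|\le(|v|^2+b^2)/(2b)$, valid for $b>0$, yields
$$|\beta u'+\Delta|\le\beta+\langle u',\Delta\rangle+\frac{|\Delta|^2}{2\beta},\qquad|\alpha u-\Delta|\le\alpha-\langle u,\Delta\rangle+\frac{|\Delta|^2}{2\alpha}.$$
Since $t<t'$ and $\alpha<\beta$, it follows that
$$(t'-t)(\beta-\alpha-|\Delta|)\le t\langle u'-u,\Delta\rangle+\frac{t'}{\alpha}|\Delta|^2.$$
Using (2.4) and $c'-c=\Delta+\delta(u'-u)$, we obtain
$$(t'-t)\delta\le\frac t{2\delta}\big(2\delta\langle u'-u,\Delta\rangle+|\Delta|^2\big)\le\frac t{2\delta}|c'-c|^2.$$
Hence $t'-t\le2^j\delta^{-2}|c'-c|^2$. The points $c$ of the class form a bounded subset of the hyperplane $\{x:x_i=\xi\}$, which is isometric to $R^{n-1}$. So the class is $(n-1)$-thin. $\square$

## 3. Exceptional Sets in Ekeland's Variational Principle

We begin by showing that the first assertion of Lemma 1.1 is the only restriction for weak $\tau$-functions.

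**Theorem 3.1** (Weak $\tau$-functions). *There is a lower semicontinuous function $f:[0,1]\to R_+$ with the following property. For every $B\subseteq(0,\infty)\setminus\{1\}$ there is a weak $\tau$-function $p$ on $[0,1]$, which is itself a metric, for which $f$ is $(1,R_+)$-lsca and $E(f)=B$.*

**Proof.** For $t>0$ and integers $m\ge1$, put $x_{t,m}=2^{-m}(1+2t)/(1+t)$. As $t$ varies, $x_{t,m}$ runs once through $(2^{-m},2^{1-m})$. The remaining points of $[0,1]$ are $w_0=0$ and $w_j=2^{1-j}$, $j\ge1$. Define
$$f(x_{t,m})=t(1+2^{-m}),\qquad f(w_j)=0.$$
This function is lower semicontinuous.

Let $e(t)=\min\{|t-1|,1\}$ for $t\in B$, and $e(t)=0$ otherwise. Thus $e(t)>0$ exactly on $B$. Define a symmetric function $p$, vanishing on the diagonal, by
$$p(x_{t,m},x_{t,l})=|2^{-m}-2^{-l}|,\qquad p(x_{t,m},w_j)=1+2^{-m}+2^{-j-1}e(t),$$
and $p=2$ for all other pairs of distinct points.

Call a pair of distinct points *short* if it has the form $(x_{t,m},x_{t,l})$, and *long* otherwise. Long pairs have $p\in(1,2]$. If $(x,x')$ is short, then $|p(x,w)-p(x',w)|\le p(x,x')\le1/2$ for every $w$. These facts give the triangle inequality. Also $|x-x'|\le2p(x,x')$ for all $x,x'$, so $p$ is a weak $\tau$-function.

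Consider a $\le_1$-decreasing sequence. If it is eventually constant, its limit is a lower bound. Suppose it is not. Each long step lowers $f$ by more than $1$, so there are only finitely many long steps. The sequence therefore ends in points $x_{t,m}$ with one fixed $t\ge1$ and $m\to\infty$, and its limit is $w_0$. Since $e(t)\le t-1$,
$$f(w_0)+p(x_{t,m},w_0)=1+2^{-m}+e(t)/2\le f(x_{t,m}).$$
Thus $f$ is $(1,R_+)$-lsca.

Fix $s>0$. Every $w_j$ is an $s$-Ekeland point. For $x=x_{t,m}$ there are three cases.

- If $s<t$, or if $s=t\notin B$, then $w_j\in S_s(x)$ for large $j$.
- If $s>t$, then $sp(x,x')>f(x)$ for every long pair $(x,x')$, and $S_s(x)=\{x\}$.
- If $s=t\in B$, the same inequality holds for long pairs. Hence $S_s(x)=\{x_{t,l}:l\ge m\}$, which contains no $s$-Ekeland point.

Therefore $E(f)=B$. $\square$

For the Euclidean distance we use the convex, nonincreasing $C^1$ function
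$$\psi(h)=\begin{cases}3/2-h&\text{if }h\le1,\\(2-h)^2/2&\text{if }1\le h\le2,\\0&\text{if }h\ge2.\end{cases}$$
On $[0,2)$ it satisfies $|\psi'(h)|=\min\{1,2-h\}$ and $0<\psi(h)<2|\psi'(h)|$.

**Definition 3.1.** Let $t>0$ and let $I$ be a dense subset of $[0,2)\setminus\{1\}$. A family $z(h)=(x(h),y(h))\in\mathrm{gr}F$, $h\in I$, is a *$t$-ray* if

(R1) $p(x(h),x(h'))=|h-h'|$ and $y(h)-y(h')=t(\psi(h)-\psi(h'))k_0$ for $h,h'\in I$;

(R2) $S_s(z(h))$ is contained in the family whenever $s\ge t|\psi'(h)|$.

**Lemma 3.1.** *Let $z(h)$, $h\in I$, be a $t$-ray. Then $t\in E(F)$. For $s\ne t$, every $S_s(z(h))$ contains an $s$-Ekeland point. For $s>t$, every $z(h)$ is an $s$-Ekeland point.*

**Proof.** By (R1),
$$z(h')\le_sz(h)\iff t(\psi(h)-\psi(h'))\ge s|h-h'|.\tag{3.1}$$
For $h<1$, (3.1) and (R2) give $S_t(z(h))=\{z(h'):h'\in I,\ h\le h'<1\}$. By density, this set contains no $t$-Ekeland point. So $t\in E(F)$.

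By convexity and (R2), $z(h)$ is an $s$-Ekeland point if $t|\psi'(h)|<s$. Since $\psi$ is strictly convex on $[1,2]$, the same holds if $t|\psi'(h)|=s$ and $h>1$.

For $s\ne t$, only the case $t|\psi'(h)|>s$ remains. Then $h_s=2-s/t$ lies in $(\max\{h,1\},2)$, and $t(\psi(h)-\psi(h_s))>s(h_s-h)$. Any $h'\in I$ slightly larger than $h_s$ gives an $s$-Ekeland point $z(h')\in S_s(z(h))$. $\square$

Two objectives suffice to show that the second assertion of Lemma 1.1 is the only restriction for $\tau$-functions and closed cones.

**Theorem 3.2** (Two objectives). *Let $X=R$, $p(x,x')=|x-x'|$, $K=R^2_+$ and $k_0=(1,1)$. For every $B\subseteq(0,1)$ there is a bounded $(k_0,K)$-lsca mapping $f:R\to R^2$ with $E(f)=B$.*

**Proof.** Choose pairwise disjoint dense sets $I_t\subseteq[0,2)\setminus\{1\}$, $t\in B$, for instance from distinct cosets of the rationals. Put
$$f(x)=(t\psi(x)+2t,\ t\psi(x)-2t)\quad\text{for }x\in I_t,$$
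and $f=(4,4)$ at all remaining points.

Let $x\in I_t$. No remaining point lies in a sector of $x$. For $x'\in I_{t'}$, the relation $x'\le_sx$ means
$$t'\psi(x')+2|t-t'|+s|x-x'|\le t\psi(x).$$
If $t'\ne t$, then $\psi(x')<2$ and convexity give
$$t'\psi(x')+2|t-t'|>t\psi(x')\ge t\psi(x)-t|\psi'(x)||x-x'|.$$
Thus (R2) holds and each $I_t$ is a $t$-ray. By Lemma 3.1, $B\subseteq E(f)$.

Let $s\notin B$. By Lemma 3.1, the $s$-sector of each point of a ray contains an $s$-Ekeland point. Since $f$ is constant off the rays, any other point is either an $s$-Ekeland point or has a point of a ray in its sector. By transitivity, $s\notin E(f)$.

Finally, all points of the rays are $1$-Ekeland points. Hence every $\le_1$-decreasing sequence is eventually constant, and $f$ is $(k_0,K)$-lsca. $\square$

With one objective, rays must be separated in the domain instead. The next lemma shows that the quadratic separation found in Proposition 2.3 is also sufficient.

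**Lemma 3.2.** *Let $t,t',D>0$ satisfy*
$$t'\ge t-\frac t{10}\min\{D,D^2\}.\tag{3.2}$$
*Then, for $h\in[0,2)$ and $h'\in R$,*
$$t'\psi(h')+t|\psi'(h)|\sqrt{D^2+(h'-h)^2}>t\psi(h).$$

**Proof.** Replacing $h'$ by the nearest point of $[h,2]$ does not increase the left side. So we may assume that $h'\in[h,2]$. Put $b=h'-h$, $a=|\psi'(h)|$ and $\mu=\min\{D,D^2\}$. Then
$$\sqrt{D^2+b^2}-b\ge\frac{D^2}{D+4}\ge\frac\mu5.$$
Since $0\le\psi(h')\le\psi(h)<2a$, (3.2) and convexity yield
$$t'\psi(h')>t\psi(h')-\frac{ta\mu}5\ge t\psi(h)-ta\Big(b+\frac\mu5\Big)\ge t\psi(h)-ta\sqrt{D^2+b^2}.\qquad\square$$

**Theorem 3.3** (One objective). *Let $p$ be the Euclidean distance on $R^n$, $n\ge1$.*

(i) *If $f:R^n\to R\cup\{+\infty\}$ is proper and bounded from below, then $E(f)\setminus\mathrm{int}E(f)\in\mathcal N_{n-1}$. If $f$ is also $(1,R_+)$-lsca, then $E(f)\subseteq(0,1)$.*

(ii) *Conversely, if $B\subseteq(0,1)$ and $B\setminus\mathrm{int}B\in\mathcal N_{n-1}$, then there is a $(1,R_+)$-lsca function $f:R^n\to[0,2]$ with $E(f)=B$.*

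**Proof.** (i) Let $t\in E(f)\setminus\mathrm{int}E(f)$. If $t$ is a limit from the left of parameters outside $E(f)$, then $t$ is tight by Proposition 2.2. Otherwise $t$ is the right endpoint of a component of $\mathrm{int}E(f)$, and there are only countably many such points. Now apply Proposition 2.3. The second assertion follows from Lemma 1.1.

(ii) We construct $f$ from two kinds of bounded blocks in $R^{n-1}\times R$.

*Blocks of the first kind.* Write $B\setminus\mathrm{int}B$ as an at most countable union of nonempty $(n-1)$-thin sets $T$ with $\inf T>0$. For each $T$, take $c$ as in (2.1) and put $M=10/\inf T$. The block consists of the points
$$(Mc(t),h),\qquad t\in T,\quad h\in[0,2)\setminus\{1\},$$
with value $t\psi(h)$. For distinct $t,t'\in T$, the number $D=M|c(t)-c(t')|$ is at least $M|t-t'|^{1/2}$. Since $M\ge1$ and $|t-t'|\le1$, we have $\min\{D,D^2\}\ge M|t-t'|$. So (3.2) holds.

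*Blocks of the second kind.* Write $\mathrm{int}B$ as an at most countable union of intervals $(a,b]$ with $0<a<b<1$. For each interval, the block consists of the points $x_h=(0,h)$, $0\le h<1$, with value $a+b(1-h)$, and the point $w=(0,2)$, with value $0$.

Translate the blocks so that their mutual distances exceed $2$, and put $f=2$ outside them. On the blocks, $0\le f<2$.

In a block of the first kind, the points with a given $t$ form a $t$-ray. Indeed, (R1) is clear. For (R2), let $s\ge t|\psi'(h)|$. Lemma 3.2 excludes from the sector all points of the same block with $t'\ne t$. The inequality $t\psi(h)<2s$ excludes all points of other blocks. Points outside the blocks have too large a value. By Lemma 3.1, the parameters for which some point of this block has a sector without Ekeland points are exactly those in $T$.

In a block of the second kind, $w$ minimizes $f$ and is therefore an $s$-Ekeland point for every $s$. We have $w\in S_s(x_h)$ if and only if
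$$s\le m(h):=\frac{a+b(1-h)}{2-h}.$$
Here $a<m(h)<b$, and $m(h)\to a$ as $h\to1$. If $s>m(h)$, then $f(x_h)<2s$, so $S_s(x_h)$ lies in the same block. It equals $\{x_h\}$ when $s>b$. When $m(h)<s\le b$, it equals $\{x_{h'}:h\le h'<1\}$, which contains no $s$-Ekeland point. So this block contributes exactly the parameters in $(a,b]$.

A point outside the blocks is either an $s$-Ekeland point or has a point of some block in its sector. By transitivity, such points contribute no further exceptional parameters. Hence $E(f)=B$.

All points of the blocks are $1$-Ekeland points. So every $\le_1$-decreasing sequence is eventually constant, and $f$ is $(1,R_+)$-lsca. $\square$

**Remark 3.1.** (i) Our examples are single-valued, so their values have the strict domination property. They therefore apply to both Theorem 3.3 and Theorem 3.5 of [8]. On a complete space, the proof of Lemma 1.1 shows that the EVP at $t=\varepsilon/\lambda$ is restored by assuming that $F$ is $(tk_0,K)$-lsca.

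(ii) The Euclidean geometry matters in Theorem 3.3(i). For the $\ell_1$-distance on $R^2$, the proof of Lemma 3.2 works with $D+|h'-h|$ in place of the square root and $D$ in place of $\min\{D,D^2\}$. Blocks of the first kind with $c(t)=t$ then realize every subset of $(0,1)$.

## 4. Some Consequences for Scalar Functions

In this section $p$ is the Euclidean distance on $R^n$.

**Corollary 4.1.** *Let $f:R^n\to R\cup\{+\infty\}$ be proper and bounded from below, and suppose that the EVP holds at a dense set of parameters in $(0,\infty)$. Then*

(i) *for $n=1$, $E(f)$ is countable;*

(ii) *for $n=2$, $\mathcal H^{1/2}(E(f))=0$;*

(iii) *for $n=3$, $E(f)$ has Lebesgue measure zero.*

*These bounds are sharp even for bounded $(1,R_+)$-lsca functions. Every countable subset of $(0,1)$ occurs in (i), and the Hausdorff dimensions $1/2$ and $1$ occur in (ii) and (iii), respectively. For $n\ge4$, there is such a function for which $E(f)$ is the set of all irrational numbers in $(0,1)$.*

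**Proof.** Since $\mathrm{int}E(f)=\emptyset$, Theorem 3.3(i) gives $E(f)\in\mathcal N_{n-1}$. This proves (i), and Proposition 2.1 gives (ii) and (iii). The remaining assertions follow from Example 2.1 and Theorem 3.3(ii). All the sets used have empty interior, so the hypothesis of the corollary is satisfied. $\square$

The same dimension threshold governs smooth objectives on incomplete domains.

**Corollary 4.2.** *For $n\ge1$, the following assertions are equivalent.*

(a) *For every $C^1$ function $g$ bounded from below on $R^n$ and every dense set $\Omega\subseteq R^n$, the EVP holds for $g|_\Omega$ at almost every $t>0$.*

(b) *$n\le3$.*

*For $n\ge4$, the EVP can fail on a whole interval of parameters, with $g$ of class $C^1$ and $\Omega$ the complement of a hyperplane.*

**Proof.** Let $f=g$ on $\Omega$ and $f=+\infty$ elsewhere. We show that the relaxed EVP holds for $f$ at every $t$.

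Fix $x_0\in\Omega$ and $\eta>0$. Apply the classical EVP to $g$ on $R^n$ with a parameter $s<t$ close to $t$. As in (2.3), we obtain $z\in R^n$ with
$$g(z)+t|z-x_0|<g(x_0)+\eta,\qquad g\ge g(z)-s|\cdot-z|.$$
Then $|\nabla g(z)|\le s$. So, for some $r>0$, $g$ has a Lipschitz constant smaller than $t$ on the closed ball of radius $2r$ about $z$. If $|x-z|\le r$ and $x'$ lies outside this ball, then
$$g(x')+t|x'-x|\ge g(z)-s|x-z|+(t-s)r.$$
The right side exceeds $g(x)$ when $x$ is close enough to $z$. Thus every $x\in\Omega$ sufficiently near $z$ is a $t$-Ekeland point of $f$ and satisfies $f(x)+t|x-x_0|<f(x_0)+\eta$.

Propositions 2.2(ii) and 2.3 now give $E(f)\in\mathcal N_{n-1}$. For $n\le3$ this set is null by Proposition 2.1. So (b) implies (a).

Let $n\ge4$ and $J=[1/2,3/4]$. By Example 2.1, there is a bounded $c:J\to R^{n-1}$ satisfying (2.1). Its inverse extends to a function $\theta$ on the compact set $A=\mathrm{cl}\,c(J)$, with $|\theta(w)-\theta(w')|\le|w-w'|^2$.

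By Whitney's extension theorem (Stein [12, Chapter VI, Theorem 4], applied to the jet $(\theta,0)$), such a function extends to a bounded $C^1$ function on $R^{n-1}$ whose gradient is bounded, Lipschitz and zero on $A$. After composing with a smooth positive function equal to the identity on $J$, we may assume that $\theta>0$. There is then a constant $C$ such that
$$|\theta(w')-\theta(w)|\le C\min\{|w'-w|,|w'-w|^2\}\qquad(w\in A,\ w'\in R^{n-1}).$$

Take $M\ge\max\{1,20C\}$, and put
$$g(w,h)=\theta(w/M)\psi(h),\qquad\Omega=\{(w,h):h\ne1\}.$$
The function $g$ is nonnegative and of class $C^1$.

Fix $t\in J$ and $w=Mc(t)$. For every $w'\ne w$, inequality (3.2) holds with $t'=\theta(w'/M)$ and $D=|w'-w|$. Hence, for $0\le h<1$, Lemma 3.2 shows that the sector $S_t(w,h)$ of $g|_\Omega$ lies on the line $\{w\}\times R$. By the form of $\psi$, it equals $\{w\}\times[h,1)$, which contains no $t$-Ekeland point. Therefore $J\subseteq E(g|_\Omega)$. $\square$

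Note that $C^1$ cannot be replaced by Lipschitz in Corollary 4.2, in any dimension. The function $|x|$ on $R^n\setminus\{0\}$, an instance of the construction of Sullivan [13], has no $t$-Ekeland point for any $t\le1$.
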